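\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[paper=a4paper,textwidth=170mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\om}{\bar{\omega}}

\begin{document}

\title{A short proof of the fast oracle inequalities for the Lasso and Group Lasso in the logistic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kw\'emou's fast oracle inequalities for the weighted Group Lasso in logistic regression with a nonlinear target. The proof bounds the square root of the excess risk by cancelling a factor in a difference of two squares. It improves the constants and needs neither convexity of the parameter set nor optimality conditions. We also show that the original statement needs two corrections, one on the sparsity of the oracle and one for very unequal weights.
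\end{abstract}

\section*{Introduction}
Logistic regression is often fitted with more candidate predictors than observations, and with no reason to believe that the log-odds are linear in them. Let $z_1,\dots,z_n\in\mathbb{R}^d$ be deterministic, and let $Y_1,\dots,Y_n\in\{0,1\}$ be independent with
\begin{equation}\label{model}
\mathbb{P}(Y_i=1)=\pi(f_0(z_i)),\qquad \pi(t)=\frac{e^t}{1+e^t}.
\end{equation}
The Lasso \cite{TR} and the Group Lasso \cite{YL,MGB} estimate the unknown function $f_0$ by a sparse combination of given functions $\phi_1,\dots,\phi_p$. The main theorem of Kw\'emou \cite[Theorem 1.2]{Kw} states that, under a restricted eigenvalue condition, the excess risk of the Group Lasso is at most $1+\eta$ times that of any sparse combination, plus a term of order $\log p/n$ for each group that this combination uses. Our subject is the proof of that theorem.

\medskip\noindent
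\textbf{Previously known results.}
We know of two routes to such an inequality. The first is due to Bickel, Ritov and Tsybakov \cite{BRT} and is followed in \cite{Kw}; see \cite{vdG12} for general losses. One distinguishes two events, according to whether the approximation error dominates the penalty of the error. On the second event the error lies in a cone of aperture $3+4/\eta$. One then applies Young's inequality twice with a free parameter, absorbs a term into the left side, and tunes the parameter. For least squares, Rigollet and H\"utter \cite[Chapter 3]{RH} read a cone of aperture $3$ from a sign, and keep the step with Young's inequality. In the logistic model, \cite{Kw} also relies on Bernstein's inequality and on Bach's self-concordance lemma \cite{Bach}.

The second route was introduced by Koltchinskii, Lounici and Tsybakov \cite{KLT} and extended to general losses in \cite[Theorem 7.1]{vdG16} and \cite{EG,LFC}. It combines the subdifferential optimality condition on a convex set, a curvature bound between any two points of that set, and a convex conjugate inequality. It gives leading constant $1$, which neither \cite{Kw} nor we claim for the fast rate. However, on functions bounded by $C_0$ the uniform curvature of the logistic loss is of order $e^{-C_0}$, while the curvature constant of \cite{Kw} is of order $1/C_0$. So this route does not directly recover the constants of \cite{Kw}.

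The argument below is shorter than either. Let $u^2$ and $v^2$ be the excess risks of the estimator and of a competitor. Comparing the two values of the criterion gives $u^2-v^2\le B(u+v)$ for an explicit $B$, and therefore $u\le v+B$. The parameter $\eta$ appears only when this bound is squared. The only tools, besides the triangle and Cauchy--Schwarz inequalities, are Taylor's formula and Hoeffding's inequality.

The ingredients have precedents. We obtain the cone from a sign as in \cite{KLT,RH}, and the pointwise bound in Lemma~\ref{curv} is the elementary fact behind \cite{Bach}. Mitchell and van de Geer \cite{MG} bound the square root of the excess risk in selection from a finite family. A difference of squares of empirical risks is factored in the analysis of the square-root Lasso \cite{BCW}. Our contribution is the resulting proof, together with the counterexamples of Proposition~\ref{false}.

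Section~\ref{sGL} states the results for the Group Lasso and compares them with \cite{Kw}. Section~\ref{sL} specializes them to the Lasso. The complete proof is in Section~\ref{proofs}. The Appendix contains the counterexamples, on which the proof does not depend. All references to \cite{Kw} are to its arXiv version.

\medskip\noindent
\textbf{Definitions and notations}\\
Let $G_1,\dots,G_g$ be a partition of $\{1,\dots,p\}$. For $\beta\in\mathbb{R}^p$ put
$$f_\beta=\sum_{j=1}^p\beta_j\phi_j,\qquad \beta^l=(\beta_j)_{j\in G_l},\qquad J(\beta)=\{l:\beta^l\ne0\},\qquad \|\beta\|_{2,1}=\sum_{l=1}^g\|\beta^l\|_2 .$$
For $K\subseteq\{1,\dots,g\}$, the vector $\beta_K$ is obtained by setting to zero the groups outside $K$. We write $\langle f,h\rangle_n=n^{-1}\sum_if(z_i)h(z_i)$, $\|h\|_n^2=\langle h,h\rangle_n$ and $\|h\|_\infty=\max_i|h(z_i)|$. The function $\psi(t)=\log(1+e^t)$ satisfies
\begin{equation}\label{psi}
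\psi'=\pi,\qquad \psi''(t)=\frac1{2+e^t+e^{-t}}\le\frac14 .
\end{equation}
The empirical risk, the risk and the excess risk are
$$\hat R(f)=\frac1n\sum_{i=1}^n\big[\psi(f(z_i))-Y_if(z_i)\big],\qquad R(f)=\mathbb{E}\hat R(f),\qquad \Ex(f)=R(f)-R(f_0).$$
Thus
\begin{equation}\label{lin}
\hat R(f_\beta)=R(f_\beta)-\xi^T\beta,\qquad\text{where}\quad \xi_j=\frac1n\sum_{i=1}^n\phi_j(z_i)(Y_i-\mathbb{E}Y_i).
\end{equation}

\section{Group Lasso in the logistic model}\label{sGL}
\subsection{Estimation procedure}
Given $r\ge1$, weights $\omega_l>0$ and a set $\varGamma\subseteq\{f_\beta:\beta\in\mathbb{R}^p\}$, the estimator is $\hat f=f_{\hat\beta}$, where $\hat\beta$ is any solution of
\begin{equation}\label{gl}
\min_{\beta:\,f_\beta\in\varGamma}\big\{\hat R(f_\beta)+r\,\Omega(\beta)\big\},\qquad \Omega(\beta)=\sum_{l=1}^g\omega_l\|\beta^l\|_2 .
\end{equation}
We set $\om=\max_l\omega_l$ and $\rho=\om/\min_l\omega_l$. The competitors range over
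$$\varGamma_s=\{\beta: f_\beta\in\varGamma,\ |J(\beta)|\le s\},\qquad 1\le s\le g.$$

\subsection{Oracle inequalities}
The boundedness assumptions are those of \cite{Kw}, with constants $c_1,c_2,C_0>0$:
\begin{align}
&\|f_0\|_\infty\le c_1,\tag{$\mathbf{B_1}$}\label{B1}\\
&\|\phi_j\|_\infty\le c_2\quad\text{for all } j,\tag{$\mathbf{B_2}$}\label{B2}\\
&\varGamma=\{f_\beta:\|f_\beta\|_\infty\le C_0\}.\tag{$\mathbf{B_3}$}\label{B3}
\end{align}
With $M=C_0+c_1$, define
\begin{equation}\label{const}
c_0=\int_0^1(1-t)e^{-Mt}\,dt=\frac{e^{-M}+M-1}{M^2},\qquad \epsilon_0=\psi''(c_1).
\end{equation}
These are the constants $c_0$ and $\epsilon_0$ that the proof in \cite{Kw} produces. Fix $x>0$ and put $L=x+\log p$. The weights of \cite{Kw} are
\begin{equation}\label{weights}
\omega_l=\sqrt{|G_l|}\left(\sqrt{\frac{2L}{n}}\,\max_{j\in G_l}\|\phi_j\|_n+\frac{2c_2L}{3n}\right).
\end{equation}

The restricted eigenvalue of \cite{BRT} has two group versions:
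$$\mu_1(s,a)=\inf_{\|\Delta_{K^c}\|_{2,1}\le a\|\Delta_K\|_{2,1}}\frac{\|f_\Delta\|_n}{\|\Delta_K\|_2},\qquad
\mu_\omega(s,a)=\inf_{\Omega(\Delta_{K^c})\le a\,\Omega(\Delta_K)}\frac{\|f_\Delta\|_n}{\|\Delta_K\|_2}.$$
Both infima run over sets $K$ of at most $s$ groups and vectors $\Delta$ with $\Delta_K\ne0$. The first version is the one written in \cite{Kw}. The second is that of Lounici et al.\ \cite{LPGT}, and its cone is the one that the proof in \cite{Kw} actually derives. They coincide when the weights are equal. By inclusion of cones, both are nonincreasing in $a$, and
\begin{equation}\label{cones}
\mu_\omega(s,a)\ge\mu_1(s,a\rho).
\end{equation}

\begin{theorem}\label{root}
Assume \eqref{B1} and \eqref{B3}, let $0<\mu\le\mu_\omega(s,3)$, and suppose that
\begin{equation}\label{wmin}
\omega_l\ge\sqrt{\frac{2|G_l|L}{n}}\,\max_{j\in G_l}\|\phi_j\|_n\qquad\text{for all } l.
\end{equation}
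With probability at least $1-2e^{-x}$, every $\beta\in\varGamma_s$ satisfies
\begin{equation}\label{main}
\sqrt{\Ex(\hat f)}\le\sqrt{\Ex(f_\beta)}+\frac{3r\om\sqrt{|J(\beta)|}}{2\mu\sqrt{c_0\epsilon_0}} .
\end{equation}
\end{theorem}

Squaring \eqref{main} gives the main theorem of \cite{Kw}.

\begin{theorem}\label{fast}
Assume \eqref{B1}, \eqref{B2} and \eqref{B3}, and take the weights \eqref{weights}. Let $\eta>0$ and $a_0=3+4/\eta$. Let $\mu$ be either of the numbers
$$\mu_\omega(s,a_0),\qquad \mu_1\big(s,\max\{a_0,3\rho\}\big),$$
and assume that $\mu>0$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{risk}
R(\hat f)-R(f_0)\le(1+\eta)\inf_{\beta\in\varGamma_s}\left\{R(f_\beta)-R(f_0)+\frac{c(\eta)|J(\beta)|r^2\om^2}{c_0\epsilon_0\mu^2}\right\}
\end{equation}
and
\begin{equation}\label{norm}
\|\hat f-f_0\|_n^2\le\frac{c_0'}{4c_0\epsilon_0}(1+\eta)\inf_{\beta\in\varGamma_s}\left\{\|f_\beta-f_0\|_n^2+\frac{4c(\eta)|J(\beta)|r^2\om^2}{c_0'c_0\epsilon_0\mu^2}\right\},
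\end{equation}
where $c(\eta)=9/(4\eta)$ and $c_0'=1/2$.
\end{theorem}

Each constant is at least as good as in \cite{Kw}. The proof there gives
$$c(\eta)=\frac{(\eta+2)^2}{\eta(\eta+1)}\ge\frac4\eta,\qquad c_0'=\frac{e^M-M-1}{M^2}\ge\frac12,$$
and the last denominator of \eqref{norm} is stated there with $\epsilon_0^2$ in place of $\epsilon_0$.

\begin{rmk}\label{diff}
Theorem~\ref{fast} corrects the printed statement of \cite[Theorem 1.2]{Kw} in two places.
\begin{enumerate}
\item[(a)] The printed statement has $\mu=\mu_1(s,a_0)$ whatever the weights. Theorem~\ref{fast} gives exactly this whenever $\rho\le a_0/3$. That covers equal weights with any $\eta$, and arbitrary weights with $\eta$ small enough. The proof in \cite[Section 4.2]{Kw} uses $\|f_{W\Delta}\|_n\le\om\|f_\Delta\|_n$, where $W$ multiplies group $l$ by $\omega_l$. This holds for equal weights, but fails as soon as $\|f_\Delta\|_n=0<\|f_{W\Delta}\|_n$.
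\item[(b)] The printed infima omit the condition $|J(\beta)|\le s$. It is present in \cite{BRT}, and \cite{Kw} uses it when applying the restricted eigenvalue condition.
\end{enumerate}
\end{rmk}

Both corrections are needed, because the statement is false without either one.

\begin{proposition}\label{false}
Fix $\eta>0$, $r\ge1$ and $x>\log4$. In Theorem~\ref{fast}, take $\mu=\mu_1(s,a_0)$, and let $c(\eta),c_0,c_0',\epsilon_0$ be any positive constants depending only on $\eta,C_0,c_1,c_2$.
\begin{enumerate}
\item[(a)] There is an example with $\rho\le3a_0$ in which neither \eqref{risk} nor \eqref{norm} holds with probability at least $1-2e^{-x}$.
\item[(b)] If the infima are extended to all $f_\beta\in\varGamma$, there is such an example with $\rho=1$.
\end{enumerate}
\end{proposition}

In particular, the range $\rho\le a_0/3$ in Remark~\ref{diff} is optimal up to a factor $9$.

\begin{rmk}
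The proof uses \eqref{B3} only through the bound $\|f-f_0\|_\infty\le M$ for $f\in\varGamma$. It applies to any set $\varGamma$ with this property on which the minimum in \eqref{gl} is attained, convex or not.
\end{rmk}

\section{Lasso in the logistic model}\label{sL}
The Lasso is the estimator \eqref{gl} with $G_j=\{j\}$. For the weights \eqref{weights}, Theorem~\ref{fast} is then \cite[Theorem 2.2\,A]{Kw}, with the same two corrections. For the unweighted penalty we obtain the following.

\begin{corollary}\label{lasso}
Assume \eqref{B1}, \eqref{B2}, \eqref{B3}, $p\ge2$ and $\mu=\mu_1(s,3)>0$. Let $A>\sqrt2\,c_2$, and use the penalty $A\sqrt{\log p/n}\,\|\beta\|_1$. With probability at least $1-2p^{1-A^2/(2c_2^2)}$, inequalities \eqref{risk} and \eqref{norm} hold for all $\eta>0$, with $r^2\om^2=A^2\log p/n$.
\end{corollary}

This corresponds to \cite[Theorem 2.2\,B]{Kw}, where the factor $A^2\log p/n$ is counted twice. The exponent there also has $4c_2$ in place of $2c_2^2$; the square is the one required by Hoeffding's inequality.

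\section{Conclusion}
On the scale of the square root of the excess risk, the fast oracle inequality follows from one comparison of the criterion and one cancellation. A single restricted eigenvalue condition, with aperture $3$, serves for all $\eta$ at once. When the weights are very unequal, the cone in that condition has to take them into account.

\section{Proofs of main results}\label{proofs}
\subsection{Proof of Theorem~\ref{root}}
\begin{lemma}\label{curv}
Under \eqref{B1} and \eqref{B3}, every $f\in\varGamma$ satisfies
$$c_0\epsilon_0\|f-f_0\|_n^2\le\Ex(f)\le\tfrac18\|f-f_0\|_n^2 .$$
\end{lemma}
\noindent\textit{Proof.} Put $b_i=f_0(z_i)$ and $h_i=f(z_i)-b_i$. Since $\mathbb{E}Y_i=\psi'(b_i)$, Taylor's formula gives
$$\Ex(f)=\frac1n\sum_{i=1}^nh_i^2\int_0^1(1-t)\,\psi''(b_i+th_i)\,dt .$$
Moving from $b_i$ to $b_i+th_i$ multiplies the denominator in \eqref{psi} by at most $e^{t|h_i|}\le e^{Mt}$, and $\psi''(b_i)\ge\epsilon_0$. Hence $\epsilon_0e^{-Mt}\le\psi''(b_i+th_i)\le1/4$. Integrating gives both bounds. $\blacksquare$

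\medskip
We use Hoeffding's inequality \cite{Ho}: if $S$ is a sum of independent centred variables with values in intervals of lengths $d_i$, then $\mathbb{P}\big(S^2>\frac L2\sum_id_i^2\big)\le2e^{-L}$. For $S=\xi_j$ we have $d_i=|\phi_j(z_i)|/n$. So, outside an event of probability at most $2pe^{-L}=2e^{-x}$, we have $\xi_j^2\le L\|\phi_j\|_n^2/(2n)$ for all $j$. Summing over $j\in G_l$ and using \eqref{wmin}, we see that
\begin{equation}\label{A}
\mathcal A=\big\{\|\xi^l\|_2\le\omega_l/2\ \text{ for all } l\big\}
\end{equation}
has probability at least $1-2e^{-x}$.

\medskip\noindent
\textbf{On the event $\mathcal A$.} Fix $\beta\in\varGamma_s$ and put
$$J=J(\beta),\qquad\Delta=\hat\beta-\beta,\qquad u=\sqrt{\Ex(\hat f)},\qquad v=\sqrt{\Ex(f_\beta)} .$$
We may assume that $u>v$, since otherwise \eqref{main} is trivial. By Cauchy--Schwarz in each group, $\xi^T\Delta\le\frac r2\Omega(\Delta)$. Since $\beta_{J^c}=0$, the triangle inequality gives $\Omega(\beta)-\Omega(\hat\beta)\le\Omega(\Delta_J)-\Omega(\Delta_{J^c})$. Therefore \eqref{lin} and \eqref{gl} yield
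$$0<u^2-v^2\le\xi^T\Delta+r\,\Omega(\beta)-r\,\Omega(\hat\beta)\le\frac r2\big[3\,\Omega(\Delta_J)-\Omega(\Delta_{J^c})\big].$$
The bracket is positive, so $\mu\|\Delta_J\|_2\le\|\hat f-f_\beta\|_n$ by the definition of $\mu_\omega(s,3)$. Also $\Omega(\Delta_J)\le\om\sqrt{|J|}\,\|\Delta_J\|_2$. The triangle inequality through $f_0$ and Lemma~\ref{curv} now give
$$u^2-v^2\le\frac{3r\om\sqrt{|J|}}{2\mu}\,\|\hat f-f_\beta\|_n\le\frac{3r\om\sqrt{|J|}}{2\mu\sqrt{c_0\epsilon_0}}\,(u+v).$$
Dividing by $u+v$ proves \eqref{main}. $\blacksquare$

\subsection{Proof of Theorem~\ref{fast}}\label{sq}
The weights \eqref{weights} satisfy \eqref{wmin}. By monotonicity and \eqref{cones}, both choices of $\mu$ are at most $\mu_\omega(s,3)$. So Theorem~\ref{root} applies. Squaring \eqref{main} and using $(v+B)^2\le(1+\eta)(v^2+B^2/\eta)$ gives \eqref{risk}. Applying Lemma~\ref{curv} to the two sides of \eqref{risk} gives \eqref{norm}. $\blacksquare$

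\subsection{Proof of Corollary~\ref{lasso}}
Apply Theorem~\ref{root} with $r=1$, $\omega_j=A\sqrt{\log p/n}$ and $x=\big(A^2/(2c_2^2)-1\big)\log p$. Then $\omega_j=c_2\sqrt{2L/n}$, so \eqref{wmin} holds, and $\mu_\omega=\mu_1$. Conclude as in Section~\ref{sq}. $\blacksquare$

\section{Appendix}
\subsection{Proof of Proposition~\ref{false}}
We bound the prediction error from below through the stationarity equations. For related lower bounds on the least squares Lasso, see \cite{DHL,Bel}.

In both examples the groups are singletons and the $z_i$ visit each point of $\{-1,1\}^{N+1}$ equally often. The coordinate functions $e_0,\dots,e_N$ are then orthonormal for $\langle\cdot,\cdot\rangle_n$. The dictionary lies in their span, $f_0=f_{\beta^*}$ for some $\beta^*$, and $C_0=c_1+1$. Write
$$\omega=\sqrt{\frac{2L}n}+\frac{2c_2L}{3n},\qquad\sigma=\|\hat f-f_0\|_n,\qquad D=\pi(f_0)-\pi(\hat f).$$
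Here $\omega$ is the weight of a function of norm one, and it will be the smallest weight.

Suppose that, for every $n$ divisible by $2^{N+1}$, one of the two inequalities holds with probability at least $1-2e^{-x}>1/2$. Then it holds at some outcome in the event $\mathcal A$ of \eqref{A}. Fix such an outcome for each $n$. Taking $\beta=\beta^*$, and using Lemma~\ref{curv} in the case of \eqref{risk}, we obtain
\begin{equation}\label{up}
\|D\|_n\le\sigma\le Cr\omega .
\end{equation}
The first inequality holds because $\pi$ is $1$-Lipschitz. The constant $C$ depends only on $\eta$, $c_1$, $c_2$, $|J(\beta^*)|$, an upper bound on $\rho$ and a lower bound on $\mu_1(s,a_0)$.

Let $n\to\infty$ with the dictionary fixed. Then $\sigma\to0$. Since $\|\hat f-f_0\|_\infty\le\sqrt{N+1}\,\sigma$, the constraint in \eqref{gl} is inactive for large $n$. If $\hat\beta_j>0$, the partial derivative of the criterion in $\beta_j$ therefore vanishes, which gives
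\begin{equation}\label{kkt}
\langle\phi_j,D\rangle_n=r\omega_j-\xi_j\ge r\omega/2 .
\end{equation}

\medskip\noindent
\textbf{Example (a).} Let $s=2$, $m=\lceil4a_0\rceil$ and $N>m$. Put $\theta_k=1$ for $1\le k\le m$ and $\theta_k=1/N$ for $m<k\le N$, so that $\|\theta\|_2^2\le\|\theta\|_1<m+1$. Take
$$f_0=\sum_{k=1}^N\theta_ke_k,\qquad\phi_k=e_k\quad(1\le k\le N),\qquad\phi_\pm=\tfrac12\big(f_0\pm(m+1)e_0\big).$$
Let $\beta^*$ be the $2$-sparse representation $f_0=\phi_++\phi_-$, and let $c_1=c_2=m+1$. As $n\to\infty$, $2\rho$ tends to $2\|\phi_\pm\|_n=(\|\theta\|_2^2+(m+1)^2)^{1/2}$. For large $n$, therefore,
$$\|\theta\|_1<m+1<2\rho<m+2\le6a_0 .$$

We first bound the restricted eigenvalue. The vector $\gamma$ with $\gamma_\pm=1$ and $\gamma_k=-\theta_k$ satisfies $f_\gamma=0$. For any $\Delta$, put $t=(\Delta_++\Delta_-)/2$ and $\tau=\|f_\Delta\|_n$. Then
$$f_\Delta=\frac{m+1}2(\Delta_+-\Delta_-)\,e_0+\sum_{k=1}^N(\Delta_k+t\theta_k)\,e_k,$$
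and consequently
\begin{equation}\label{near}
|\Delta_j-t\gamma_j|\le\tau\qquad\text{for every index } j .
\end{equation}
All $|\gamma_j|$ are at most $1$, and $m+2$ of them equal $1$. If $|K|\le2$ and $\|\Delta_{K^c}\|_1\le a_0\|\Delta_K\|_1$, it follows that
$$m(|t|-\tau)\le2a_0(|t|+\tau)\le\frac m2(|t|+\tau).$$
Hence $|t|\le3\tau$ and $\|\Delta_K\|_2\le4\sqrt2\,\tau$. Thus $\mu_1(2,a_0)\ge1/(4\sqrt2)$, and $C$ does not depend on $N$.

Next, $\hat\beta_+$ and $\hat\beta_-$ are not both positive. Otherwise, with $h=\min(\hat\beta_+,\hat\beta_-)$, replacing $\hat\beta$ by $\hat\beta-h\gamma$ would leave $\hat f$ unchanged and lower $\Omega$ by at least $h\omega(2\rho-\|\theta\|_1)>0$. Apply \eqref{near} to $\Delta=\hat\beta-\beta^*$, for which $\tau=\sigma$. One of $\Delta_\pm$ is at most $-1$, so $-t\ge1-\sigma$. For large $n$ this gives
$$\hat\beta_k\ge(1-\sigma)\theta_k-\sigma>0\qquad(1\le k\le N).$$
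By \eqref{kkt} and Bessel's inequality, $\|D\|_n\ge\sqrt N\,r\omega/2$. This contradicts \eqref{up} if $N>4C^2$.

\medskip\noindent
\textbf{Example (b).} Let $s=1$, $N=\lceil4a_0^2\rceil$, $0<\delta<1$ and $\alpha=\sqrt{(1-\delta^2)/N}$. Take
$$\phi_0=\delta e_0-\alpha\sum_{k=1}^Ne_k,\qquad\phi_k=e_k\quad(1\le k\le N),\qquad\beta^*=(1,\dots,1),$$
and $c_1=c_2=N+1$. All the $\phi_j$ have norm one, so $\rho=1$. For $j\ne k$ we have $|\langle\phi_j,\phi_k\rangle_n|\le\alpha\le1/(2a_0)$. If $\sum_{k\ne j}|\Delta_k|\le a_0|\Delta_j|$, then
$$\|f_\Delta\|_n\ge|\langle f_\Delta,\phi_j\rangle_n|\ge|\Delta_j|/2 .$$
Thus $\mu_1(1,a_0)\ge1/2$, and $C$ does not depend on $\delta$.

The Gram matrix of the dictionary is invertible and does not depend on $n$, so $\sigma\to0$ forces $\hat\beta\to\beta^*$. For large $n$ all the $\hat\beta_j$ are positive, and \eqref{kkt} gives
$$\delta\|D\|_n\ge\langle\delta e_0,D\rangle_n=\Big\langle\phi_0+\alpha\sum_{k=1}^N\phi_k,\,D\Big\rangle_n\ge\frac{r\omega}2 .$$
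This contradicts \eqref{up} if $\delta<1/(2C)$. $\blacksquare$

\end{document}
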